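\documentclass{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newenvironment{proof}{\emph{Proof.}}{\hfill $\square$ \\}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{The Differential Order of Tests for Forward-Flatness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Forward-flatness of a discrete-time system can be decided by two dual geometric tests, both of which differentiate the system equations repeatedly. We determine how many derivatives any test needs. For systems with $m$ independent inputs and $n>m$ states that meet the usual submersivity and constant-rank assumptions, the derivatives up to order $(m-1)(n-m)+2$ along a generic trajectory always suffice to refute forward-flatness. This order cannot be lowered: we give a polynomial system that is not forward-flat, although its lower-order derivatives along a generic trajectory of any finite length are those of a forward-flat system. If the evaluation points can be chosen freely, first derivatives suffice, but for $m\geq2$ the worst-case number of points lies between $m^{n-m}$ and $4m^{n-m}$. We also bound this number for all intermediate orders. To refute static feedback linearizability, in contrast, second derivatives along one trajectory or first derivatives at $2(n-m)$ points are enough.
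\end{abstract}

\end{frontmatter}

\section{Introduction}

A control system is flat if its trajectories can be parameterized by a freely assignable output. The notion goes back to the work of Fliess, L{\'e}vine, Martin and Rouchon on continuous-time systems \cite{FLMR95}. Its discrete-time version with forward-shifts, see e.g. \cite{KK13}, is called forward-flatness and has a complete geometric theory. Building on the decomposition of \cite{KSD21}, a test with involutive distributions was given in \cite{KDS23}, and a test with integrable codistributions in \cite{KSS25}. Schrotshamer, Kolar and Sch{\"o}berl proved in \cite{SKS24} that the two are dual. Corresponding tests for backward-flatness have since been obtained in \cite{SKS26} and \cite{KSS26}.

The duality proof of \cite{SKS24} reduces one step of either test to a matrix $M$, which collects derivatives of arbitrary order along the fibres of the system map. The order needed in a single step is bounded by a dimension count, see \cite[Proposition 6]{KSS25} and \cite[Proposition 1]{KSS26}. However, every step differentiates the result of the previous one, so the orders can add up. This does not happen in the test for static feedback linearizability of \cite{Gri86}, nor in the necessary condition for flatness of \cite{KDGS22}, which only uses the linearization along a trajectory. It is therefore natural to ask whether a better test for forward-flatness could avoid the accumulation. To our knowledge, no lower bound that applies to all tests has been published.

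We show that the accumulation is a property of forward-flatness itself. Consider systems with $m$ independent inputs and $n>m$ states, under the standard regularity assumptions stated in Sections \ref{sec:systems} and \ref{sec:tests}, and put
\begin{equation}
K=n-m\,,\qquad R=(m-1)K+2\,.\label{eq:KR}
\end{equation}
The least order of derivatives along generic trajectories that separates the forward-flat systems from all others is exactly $R$ (Theorem \ref{thm:order}). A test can use a lower order $r$ if it evaluates the system at specially chosen points. For $m\geq2$ and $1\leq r<R$, the worst-case number $N(r)$ of points then satisfies
\[
\left(\frac{mK}{K+r-1}\right)^{K}\leq N(r)\leq\min\left\{4m^{K},\,2\lceil R/r\rceil^{K}\right\}
\]
(Theorem \ref{thm:points}). For instance, with $12$ states and $4$ inputs, a test along generic trajectories needs derivatives of order $26$, and a test based on linearizations needs at least $65\,536$ of them. Both lower bounds come from one explicit polynomial system. They concern the values of the system map and its derivatives that a test has to use, and make no statement about the running time of programs that manipulate a formula for this map.

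Sections \ref{sec:systems} and \ref{sec:tests} fix the setting and define what it means to refute forward-flatness from finitely many derivatives. The order is determined in Section \ref{sec:order}, and the number of points is bounded in Section \ref{sec:points}. Section \ref{sec:further} treats static feedback linearizability and backward-flatness, and Section \ref{sec:example} works out the case of four states and two inputs.

\section{Discrete-time Systems and Forward-flatness}\label{sec:systems}

The systems under consideration are
\begin{equation}
x^{+}=f(x,u)\,,\qquad\dim(x)=n>m=\dim(u)\geq1\,,\label{eq:sys}
\end{equation}
where $f$ is smooth on an open set $\Omega\subset\RR^{n+m}$ and satisfies
\begin{equation}
\mathrm{rank}(\partial_{(x,u)}f)=n\,,\qquad\mathrm{rank}(\partial_{u}f)=m\,.\label{eq:ranks}
\end{equation}
We write $z=(x,u)$ and $\pi(z)=x$, and identify all tangent spaces of the state space with $\RR^{n}$. Near each point of $\Omega$ there are adapted coordinates $(\theta,\xi)$ with $\theta=f(z)$, so that $\xi$ parameterizes the fibres of $f$.

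\begin{defn}
The system \eqref{eq:sys} is forward-flat around an equilibrium if there are $m$ functions $y$ of $x$, $u$ and finitely many forward-shifts of $u$, such that locally $x$ and $u$ are functions of $y$ and finitely many of its forward-shifts. Such a $y$ is a flat output.
\end{defn}

A trajectory is a finite sequence of points $z_{t}\in\Omega$ with $\pi(z_{t+1})=f(z_{t})$. The trajectories of a given length are parameterized by the initial state and the inputs, and form an open set, which is nonempty if $\Omega$ contains an equilibrium. A statement holds for \emph{generic} trajectories if it holds on an open and dense subset. By \eqref{eq:ranks}, the map from a trajectory to any one of its points is a submersion. Hence that point lies generically in any prescribed open and dense subset of $\Omega$.

The $r$-jet of a map at a point consists of its value and its partial derivatives up to order $r$. We say that a function is $O(s)$ at a point if all its derivatives of order less than $s$, including its value, vanish there.

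\section{Geometric Tests and Certificates}\label{sec:tests}

\subsection{The Geometric Tests}

The test of \cite{KDS23} starts with $\Delta_{0}=0$. In step $k$ it forms $E_{k-1}=\pi_{*}^{-1}(\Delta_{k-1})$, determines the largest projectable subdistribution $D_{k-1}\subset E_{k-1}$, and sets $\Delta_{k}=f_{*}(D_{k-1})$. The pointwise pushforward of $E_{k-1}$ is
\begin{equation}
G_{k}(z)=\partial_{x}f(z)\,\Delta_{k-1}(\pi(z))+\mathrm{im}\,\partial_{u}f(z)\,.\label{eq:G}
\end{equation}
The tests assume that all these objects have constant dimension. Since we compare systems at several points, we state this assumption on an open set.

\begin{defn}\label{def:regular}
The system \eqref{eq:sys} is \emph{regular on $\Omega$} if there are smooth distributions $0=\Delta_{0}\subset\Delta_{1}\subset\cdots$ of constant dimensions $d_{k}$ on $\pi(\Omega)\cup f(\Omega)$ such that for all $k\geq1$:
\begin{enumerate}
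\item[(a)] $G_{k}$ has constant dimension $\bar{d}_{k}$ on $\Omega$;
\item[(b)] for every $z\in\Omega$, a vector field $v$ lies in $\Delta_{k}$ near $f(z)$ if and only if $v(f(z'))\in G_{k}(z')$ for all $z'$ near $z$.
\end{enumerate}
It is \emph{forward-flat on $\Omega$} if it has such a sequence with $d_{k}=n$ for some $k$.
\end{defn}

Condition (b) just says that $\Delta_{k}=f_{*}(D_{k-1})$. Near an equilibrium it determines the sequence uniquely. The terminology is justified by the following result, whose second part goes back to \cite{Gri86}.

\begin{thm}[{\cite[Theorems 8 and 9]{KDS23}}]\label{thm:known}
A regular system is forward-flat around an equilibrium in $\Omega$ if and only if $d_{k}=n$ for some $k$. It is static feedback linearizable there if and only if, in addition, $\bar{d}_{k}=d_{k}$ for all $k\geq1$.
\end{thm}

By \cite{SKS24}, the dual test of \cite{KSS25} computes the annihilators $P_{k}=E_{k-1}^{\perp}$, and the number
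\[
\rho_{k}=\bar{d}_{k}-d_{k}
\]
is the rank of the matrix $M$ in step $k$. From $\bar{d}_{k}\leq d_{k-1}+m$ we get
\begin{equation}
\rho_{1}+\cdots+\rho_{k}\leq km-d_{k}\,.\label{eq:rhosum}
\end{equation}

\begin{lem}\label{lem:dims}
If a system is forward-flat on $\Omega$, then $d_{k}\geq k$ for $k\leq K$, and $\bar{d}_{K+1}=n$. If a regular system is not forward-flat on $\Omega$, then $\bar{d}_{k}<n$ for all $k$.
\end{lem}

\begin{proof}
If $d_{k}=d_{k-1}$, then $G_{k+1}=G_{k}$. If $\bar{d}_{k+1}=\bar{d}_{k}$, then again $G_{k+1}=G_{k}$, and (b) gives $d_{k+1}=d_{k}$. Thus both sequences of dimensions increase strictly until they become stationary. By (b), $d_{k}=n$ is equivalent to $\bar{d}_{k}=n$. The claims follow with $d_{0}=0$ and $\bar{d}_{1}=m$.
\end{proof}

\subsection{Certificates}

The next definition does not refer to a particular algorithm.

\begin{defn}\label{def:cert}
A finite set $Z\subset\Omega$ is a \emph{certificate of order $r$} for the system \eqref{eq:sys} if no system $\tilde{f}$ that is forward-flat on an open set containing $Z$ has the same $r$-jet as $f$ at every point of $Z$.
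\end{defn}

Consider any test that evaluates $r$-jets of $f$ at finitely many points, which it may choose adaptively. Suppose that it never rejects a system that is forward-flat on an open set containing these points. Then it can reject $f$ only once the points form a certificate of order $r$. Lower bounds for certificates therefore apply to all such tests. A certificate remains one if points are added or the order is increased.

\section{Order of the Tests}\label{sec:order}

Subsection \ref{subsec:tech} constructs certificates, and Subsection \ref{subsec:family} introduces the systems used for the lower bounds.

\subsection{Technical Results}\label{subsec:tech}

Let $f$ be regular, and fix $k$ with $\bar{d}_{k}<n$. In adapted coordinates, let $W(\theta,\xi)$ be a smooth matrix whose rows form a basis of the annihilator of $G_{k}$. Let $W_{j}$ be the matrix obtained by stacking all $\xi$-derivatives of $W$ of order at most $j$. Its kernel does not depend on the choice of $W$ and $\xi$, and it contains $\Delta_{k}(\theta)$ by (b). Define
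\[
\Omega_{k}=\{z\in\Omega:\ \ker W_{\rho_{k}}(z)=\Delta_{k}(f(z))\}\,.
\]
The first part of the following lemma is the stabilization argument of \cite{KSS25} and \cite{SKS24}. The second part distributes the derivatives over several points of a fibre.

\begin{lem}\label{lem:fibre}
The set $\Omega_{k}$ is open and dense in $\Omega$. Let $\beta,\nu$ be positive integers with $\beta\nu>\rho_{k}$. Then every neighborhood of a point $z\in\Omega_{k}$ contains points $z^{1},\ldots,z^{\beta}$, not necessarily distinct, with
\begin{equation}
f(z^{i})=f(z)\,,\qquad\bigcap_{i=1}^{\beta}\ker W_{\nu-1}(z^{i})=\Delta_{k}(f(z))\,.\label{eq:fibre}
\end{equation}
For $\beta=1$ one can take $z^{1}=z$.
\end{lem}

\begin{proof}
Openness follows from the semicontinuity of the rank. On an open and dense set, the ranks of $W_{0},\ldots,W_{\rho_{k}+1}$ are locally constant. The kernels are nested, with dimensions between $d_{k}$ and $d_{k}+\rho_{k}$. So locally $\ker W_{j}=\ker W_{j+1}$ for some $j\leq\rho_{k}$. Each section $v$ of this kernel satisfies
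\begin{equation}
W_{j}\,\partial_{\xi^{l}}v=-(\partial_{\xi^{l}}W_{j})\,v=0\,,\qquad l=1,\ldots,m\,.\label{eq:stab}
\end{equation}
Thus the kernel is locally independent of $\xi$. As it lies in $G_{k}$, it equals $\Delta_{k}$ by (b). This proves density.

Now restrict $W$ to a small open piece of the fibre through $z$, contained in $\Omega_{k}$, and write $\Delta=\Delta_{k}(f(z))$. For a fixed subspace $V\supset\Delta$, put $V_{-1}=V$ and $V_{j}=V\cap\ker W_{j}$. Pass to an open subset on which $V_{0},\ldots,V_{\nu-1}$ have constant dimensions. Suppose that $V_{j}=V_{j-1}$ for some $0\leq j\leq\nu-1$. Then this subspace is locally constant, trivially if $j=0$ and by \eqref{eq:stab} otherwise. Since $W$ annihilates it, so do all derivatives of $W$, and it equals $\Delta$ by the definition of $\Omega_{k}$.

Hence the dimension of $V_{j}$ drops with each $j$ until $\Delta$ is reached, and there is a point with $\dim V_{\nu-1}\leq\max\{d_{k},\dim V-\nu\}$. For $V=\RR^{n}$ we have $\dim V_{0}=d_{k}+\rho_{k}$, so the bound improves to $\max\{d_{k},d_{k}+\rho_{k}+1-\nu\}$. Start with $V=\RR^{n}$ and choose $\beta$ points in turn, each time replacing $V$ by $V_{\nu-1}$. This gives \eqref{eq:fibre}. The last claim is the definition of $\Omega_{k}$.
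\end{proof}

Let $\tilde{f}$ be a second regular system, with distributions $\tilde{\Delta}_{k}$. We say that $\tilde{\Delta}_{k}\subset\Delta_{k}$ \emph{to order $s$} at $x$ if $\omega(\tilde{v})$ is $O(s)$ at $x$ for all local sections $\tilde{v}$ of $\tilde{\Delta}_{k}$ and $\omega$ of $\Delta_{k}^{\perp}$. For $s\geq1$ this implies $\tilde{\Delta}_{k}(x)\subset\Delta_{k}(x)$.

\begin{lem}\label{lem:compare}
Let $z^{1},\ldots,z^{\beta}$ satisfy \eqref{eq:fibre}, with $f(z^{i})=x$, and let $\nu\leq s\leq r$. Suppose that $\tilde{f}$ and $f$ have the same $r$-jet at each $z^{i}$, and that $\tilde{\Delta}_{k-1}\subset\Delta_{k-1}$ to order $s$ at each $\pi(z^{i})$. Then $\tilde{\Delta}_{k}\subset\Delta_{k}$ to order $s-\nu+1$ at $x$.
\end{lem}

\begin{proof}
Let $\tilde{v}$ be a section of $\tilde{\Delta}_{k}$ near $x$. By (a) and (b) for $\tilde{f}$, near $z^{i}$ we have
\[
\tilde{v}\circ\tilde{f}=\partial_{x}\tilde{f}\,a+\partial_{u}\tilde{f}\,b
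\]
with smooth $a,b$ and $a(z)\in\tilde{\Delta}_{k-1}(\pi(z))$. By assumption, $a$ differs by $O(s)$ from a function with values in $\Delta_{k-1}\circ\pi$. Replacing $\tilde{f}$ by $f$ changes both sides by $O(r)$. Therefore $W(\theta,\xi)\tilde{v}(\theta)$ is $O(s)$ at $z^{i}=(x,\xi_{i})$. Differentiation with respect to $\xi$ shows that $W_{\nu-1}(\theta,\xi_{i})\tilde{v}(\theta)$ is $O(s-\nu+1)$ at $\theta=x$.

Stack the matrices $W_{\nu-1}(\theta,\xi_{i})$ into one matrix $S(\theta)$. Its kernel contains $\Delta_{k}(\theta)$, with equality at $x$ and hence near $x$. So every local section of $\Delta_{k}^{\perp}$ is a smooth linear combination of the rows of $S$, and the claim follows.
\end{proof}

Now assume that $f$ is regular and not forward-flat, and that $\Omega$ contains an equilibrium. Let $\kappa$ be the first index $k\leq K$ with $d_{k}<k$, and let $\kappa=K$ if there is none. In both cases $d_{\kappa}\geq\kappa-1$, so \eqref{eq:rhosum} gives
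\begin{equation}
\rho_{1}+\cdots+\rho_{\kappa}\leq\kappa(m-1)+1\leq R-1\,.\label{eq:budget}
\end{equation}

\begin{prop}\label{prop:tree}
Under these assumptions, let $\beta_{k},\nu_{k}$ be positive integers with $\beta_{k}\nu_{k}>\rho_{k}$ for $k=1,\ldots,\kappa$. Then there is a certificate $Z$ of order $r$ with
\begin{equation}
r=1+\sum_{k=1}^{\kappa}(\nu_{k}-1)\,,\qquad|Z|\leq1+\sum_{j=1}^{\kappa}\beta_{j}\beta_{j+1}\cdots\beta_{\kappa}\,.\label{eq:tree}
\end{equation}
If all $\beta_{k}=1$, then the points of a generic trajectory $z_{1},\ldots,z_{\kappa+1}$ form such a certificate.
\end{prop}

\begin{proof}
A generic trajectory has $z_{k}\in\Omega_{k}$ for $k\leq\kappa$. Fix one and put $x=f(z_{\kappa})$. The sets $U_{1}=\Omega_{1}$ and $U_{k}=\Omega_{k}\cap\pi^{-1}(f(U_{k-1}))$ are open, and $z_{k}\in U_{k}$.

We build a tree backward in time, with root $x$ at level $\kappa$. For each node at level $k\geq1$, which is a state in $f(U_{k})$, Lemma \ref{lem:fibre} provides $\beta_{k}$ preimages in $U_{k}$ that satisfy \eqref{eq:fibre} with $\nu=\nu_{k}$. Their projections under $\pi$ are its children at level $k-1$. Let $Z$ consist of all these preimages and $z_{\kappa+1}$. Its size is bounded as in \eqref{eq:tree}. If all $\beta_{k}=1$, we can choose the trajectory itself.

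Suppose that $\tilde{f}$ is forward-flat on an open set containing $Z$ and has the same $r$-jets there. At level $0$ we have $\tilde{\Delta}_{0}=\Delta_{0}=0$. By Lemma \ref{lem:compare} and induction, $\tilde{\Delta}_{k}\subset\Delta_{k}$ to order $r-\sum_{j\leq k}(\nu_{j}-1)$ at all nodes of level $k$. In particular, $\tilde{\Delta}_{\kappa}(x)\subset\Delta_{\kappa}(x)$.

If $d_{\kappa}<\kappa$, this contradicts Lemma \ref{lem:dims} for $\tilde{f}$. Otherwise $\kappa=K$. The Jacobian matrices agree at $z_{K+1}$, so $\tilde{G}_{K+1}(z_{K+1})\subset G_{K+1}(z_{K+1})\neq\RR^{n}$, which again contradicts Lemma \ref{lem:dims}.
\end{proof}

\subsection{A Family of Polynomial Systems}\label{subsec:family}

From now on, components are indexed by subscripts. Take the state $x=(p_{0},\ldots,p_{K-1},w_{0},\ldots,w_{m-1})$ and the input $u=(p_{K},u_{1},\ldots,u_{m-1})$. For a polynomial $g(p_{0},\ldots,p_{K})$, let $\Sigma_{g}$ be the system
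\begin{equation}
\begin{aligned}
p_{i}^{+}&=p_{i+1}\,,&&i=0,\ldots,K-1\,,\\
w_{j}^{+}&=u_{j}\,,&&j=1,\ldots,m-1\,,\\
w_{0}^{+}&=w_{m-1}-\sum_{j=1}^{m-1}p_{0}^{j}u_{j}+g(p_{0},\ldots,p_{K})\,.
\end{aligned}\label{eq:family}
\end{equation}
It satisfies \eqref{eq:ranks} on $\RR^{n+m}$, and $\xi=(p_{0},w_{0},\ldots,w_{m-2})$ gives global adapted coordinates. We call $(p_{0},\ldots,p_{K})$ the \emph{window} of the point $(x,u)$. Two systems of the family have the same $r$-jet at a point if and only if their polynomials have the same $r$-jet at its window. Both lower bounds are proved for the system $\Sigma_{*}$ given by
\begin{equation}
g_{*}=p_{0}+p_{0}^{m}p_{1}\,,\label{eq:gstar}
\end{equation}
which has an equilibrium at the origin.

The forward-flat systems that imitate $\Sigma_{*}$ arise from changes of coordinates. For polynomials $\eta=(\eta_{0},\ldots,\eta_{m-1})$ in $K$ variables and $\varphi$ in one variable, define
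\begin{equation}
B(\eta,\varphi)=\sum_{j=0}^{m-1}p_{0}^{j}\,\eta_{j}(p_{1},\ldots,p_{K})-\eta_{m-1}(p_{0},\ldots,p_{K-1})+\varphi(p_{0})\,.\label{eq:B}
\end{equation}
Thus $B(\eta,\varphi)=g$ is a cohomological equation over the shift, of the kind familiar from dynamical systems.

\begin{prop}\label{prop:family}
(i) The system $\Sigma_{*}$ is regular on $\RR^{n+m}$ and is not forward-flat around any equilibrium.

(ii) If $g=B(\eta,\varphi)$, then $\Sigma_{g}$ is forward-flat on the set where
\begin{equation}
J=\partial_{p_{0}}g+(\partial_{p_{0}}\eta_{m-1})(p_{0},\ldots,p_{K-1})-\sum_{j=1}^{m-1}jp_{0}^{j-1}u_{j}\label{eq:J}
\end{equation}
does not vanish. Around every equilibrium in this set, $y=w-\eta(p_{0},\ldots,p_{K-1})$ is a flat output.
\end{prop}

\begin{proof}
First let $g$ depend only on $p_{0}$ and $p_{1}$. We claim that
\[
\Delta_{k}=\spn\{\partial_{p_{K-k}},\ldots,\partial_{p_{K-1}}\}\qquad\text{for }k\leq K-1\,.
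\]
Let $v$ be a vector at $f(z)$, with components $v^{p_{i}}$ and $v^{w_{j}}$. If the claim holds for $k-1$ and $k\leq K-1$, then $v\in G_{k}(z)$ means that $v^{p_{i}}=0$ for $i<K-k$ and
\[
v^{w_{0}}+p_{0}v^{w_{1}}+\cdots+p_{0}^{m-1}v^{w_{m-1}}=0\,.
\]
Here $p_{0}$ is a coordinate of $z$ that varies freely along the fibre. So condition (b) forces all $v^{w_{j}}$ to vanish, which proves the claim for $k$. Similarly, $G_{K}(z)$ is the hyperplane
\begin{equation}
v^{w_{0}}+p_{0}v^{w_{1}}+\cdots+p_{0}^{m-1}v^{w_{m-1}}-(\partial_{p_{1}}g)\,v^{p_{0}}=0\,.\label{eq:GK}
\end{equation}
For $g=g_{*}$ we have $\partial_{p_{1}}g=p_{0}^{m}$, so (b) also forces $v^{p_{0}}=0$. Hence $\Delta_{k}=\Delta_{K-1}$ for all $k\geq K$, and (i) follows from Theorem \ref{thm:known}.

For (ii), the global state and input transformation
\[
y=w-\eta(p_{0},\ldots,p_{K-1})\,,\qquad\bar{u}_{j}=u_{j}-\eta_{j}(p_{1},\ldots,p_{K})
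\]
takes $\Sigma_{g}$ to $\Sigma_{\varphi}$. Differentiating \eqref{eq:B} shows that $J=\varphi'(p_{0})-\sum_{j}jp_{0}^{j-1}\bar{u}_{j}$. For $\Sigma_{\varphi}$, equation \eqref{eq:GK} gives $\Delta_{K}=\spn\{\partial_{p_{0}},\ldots,\partial_{p_{K-1}}\}$. The pushforward of $\partial_{p_{0}}$ is $J\partial_{y_{0}}$, so $G_{K+1}=\RR^{n}$ and $d_{K+1}=n$ on $\{J\neq0\}$. Finally, where $J\neq0$, the equation
\[
\sum_{j=0}^{m-1}p_{0}^{j}y_{j}^{+}-y_{m-1}=\varphi(p_{0})
\]
can be solved locally for $p_{0}$. Its forward-shifts give $p_{1},\ldots,p_{K}$, and then $w$ and the $u_{j}$ follow.
\end{proof}

\subsection{Main Result}

\begin{thm}\label{thm:order}
Let $n>m\geq1$, and let $K$ and $R=(m-1)(n-m)+2$ be as in \eqref{eq:KR}.

(i) If a system \eqref{eq:sys} is regular on $\Omega$ and is not forward-flat around an equilibrium in $\Omega$, then a generic trajectory with $K+1$ points is a certificate of order $R$.

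(ii) For every $T\geq0$, a generic trajectory $z_{0},\ldots,z_{T}$ of $\Sigma_{*}$ is not a certificate of order $R-1$. More precisely, there is a polynomial system that has the same $(R-1)$-jets as $\Sigma_{*}$ at these points and at the origin, and is forward-flat on an open and dense set containing all of them. In particular, it is forward-flat around the origin.
\end{thm}

\begin{proof}
For (i), apply Proposition \ref{prop:tree} with $\beta_{k}=1$ and $\nu_{k}=\rho_{k}+1$, and use \eqref{eq:budget}. We prove (ii) in two steps.

\emph{Step 1: A time-varying approximate solution of $B(\eta,\varphi)=g_{*}$.}
Let $(q_{t},\ldots,q_{t+K})$ be the window of $z_{t}$, and put $q_{-1}=0$. For $1\leq k\leq K$ define
\[
\varepsilon_{k}^{t}=(p_{k}-q_{t+k})\,(p_{k-1}-q_{t+k-1})^{m}\prod_{i=0}^{k-2}(p_{i}-q_{t+i})^{m-1}\,,
\]
where $t$ is an index and not a power. These polynomials satisfy
\begin{equation}
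\varepsilon_{k+1}^{t}(p_{0},\ldots,p_{k+1})=(p_{0}-q_{t})^{m-1}\,\varepsilon_{k}^{t+1}(p_{1},\ldots,p_{k+1})\,.\label{eq:epsrec}
\end{equation}
For $t=0,\ldots,T+1$, define $\eta^{t}(p_{0},\ldots,p_{K-1})$ by comparing coefficients of an indeterminate $X$ in
\begin{equation}
\sum_{j=0}^{m-1}X^{j}\eta_{j}^{t}=\bigl(X^{m}-(X-q_{t-1})^{m}\bigr)p_{0}-(X-q_{t-1})^{m-1}\sum_{k=1}^{K-1}\varepsilon_{k}^{t}\,.\label{eq:etat}
\end{equation}
The leading coefficient is
\begin{equation}
\eta_{m-1}^{t}=mq_{t-1}p_{0}-\sum_{k=1}^{K-1}\varepsilon_{k}^{t}\,.\label{eq:lead}
\end{equation}
Evaluate \eqref{eq:etat} for $t+1$ at $(p_{1},\ldots,p_{K})$ and $X=p_{0}$. With \eqref{eq:epsrec} and $\varepsilon_{1}^{t}=(p_{1}-q_{t+1})(p_{0}-q_{t})^{m}$, this gives
\[
\sum_{j=0}^{m-1}p_{0}^{j}\,\eta_{j}^{t+1}(p_{1},\ldots,p_{K})=p_{0}^{m}p_{1}-q_{t+1}(p_{0}-q_{t})^{m}-\sum_{k=1}^{K}\varepsilon_{k}^{t}\,.
\]
Subtract \eqref{eq:lead} and add $\varphi^{t}(p_{0})=(1+mq_{t-1})p_{0}+q_{t+1}(p_{0}-q_{t})^{m}$. For $t=0,\ldots,T$ we obtain
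\begin{equation}
\sum_{j=0}^{m-1}p_{0}^{j}\,\eta_{j}^{t+1}(p_{1},\ldots,p_{K})-\eta_{m-1}^{t}(p_{0},\ldots,p_{K-1})+\varphi^{t}(p_{0})=g_{*}-\varepsilon_{K}^{t}\,.\label{eq:telescope}
\end{equation}
The error $\varepsilon_{K}^{t}$ is a product of $1+m+(K-1)(m-1)=R$ factors that vanish at the window of $z_{t}$. Hence it is $O(R)$ there.

\emph{Step 2: Removing the time dependence.}
For a generic trajectory, the numbers $q_{0},\ldots,q_{T+K}$ are nonzero and pairwise distinct. By Hermite interpolation there are polynomials $\eta$ and $\varphi$ with the $R$-jet of $\eta^{t}$ at $(q_{t},\ldots,q_{t+K-1})$ for $t\leq T+1$, and the $R$-jet of $\varphi^{t}$ at $q_{t}$ for $t\leq T$. At the origin we prescribe in addition the jets that Step 1 gives for the zero trajectory. Put $g=B(\eta,\varphi)$. By \eqref{eq:telescope}, $g-g_{*}$ is $O(R)$ at all windows of the trajectory and at the origin. So $\Sigma_{g}$ has the required $(R-1)$-jets.

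Each $\varepsilon_{k}^{t}$ is $O(2)$ at the window of $z_{t}$, and $R\geq2$. Therefore \eqref{eq:J} and \eqref{eq:lead} give
\[
J(z_{t})=1+mq_{t}^{m-1}q_{t+1}+mq_{t-1}-\sum_{j=1}^{m-1}jq_{t}^{j-1}u_{j}(t)\,,
\]
and likewise $J(0)=1$. The right-hand side is a nonzero polynomial in the parameters of the trajectory, so it does not vanish for generic trajectories. Proposition \ref{prop:family} completes the proof.
\end{proof}

In particular, no system of identities of order less than $R$ along trajectories characterizes forward-flatness. Indeed, suppose that a continuous function of finitely many consecutive points and their $(R-1)$-jets vanishes for all regular forward-flat systems. By (ii) and continuity, it then vanishes along all trajectories of $\Sigma_{*}$.

For $\Sigma_{*}$, the matrices $M$ of \cite{SKS24} have the ranks $m-1,\ldots,m-1,m$ in the first $K$ steps. Their sum is $R-1$, so every derivative counted in \eqref{eq:budget} is needed.

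\section{Number of Evaluation Points}\label{sec:points}

Proposition \ref{prop:tree} shows that derivatives can be exchanged for additional points on common fibres. In this section we bound the price of this exchange from both sides.

\subsection{Technical Results}

An exponential polynomial in $\sigma=(\sigma_{0},\ldots,\sigma_{k})$ is a finite linear combination of \emph{terms} $\sigma^{\alpha}e^{a\cdot\sigma}$. Such a term has degree $|\alpha|$ and frequency $a\in\RR^{k+1}$, and distinct terms are linearly independent. A \emph{selection} of an exponential polynomial is a set of terms that occur in it and have pairwise distinct frequencies. For a fixed $\lambda\in(1,2]$, the \emph{weight} of a selection is the sum of $\lambda^{|\alpha|}$ over its terms. Let $\gamma>0$ satisfy
\begin{equation}
\lambda^{s-1}\geq\gamma s\qquad\text{for all integers }s\geq1\,.\label{eq:gamma}
\end{equation}
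The next lemma counts terms one variable at a time. This is the familiar way of bounding the support of a polynomial on a grid, compare \cite{AF93}.

\begin{lem}\label{lem:selection}
Let $H$ be an exponential polynomial and $b\geq1$ an integer, and suppose that $\partial_{\sigma_{0}}^{j}H|_{\sigma_{0}=0}=0$ for all $j<b-1$. Let $S$ be a selection of $\partial_{\sigma_{0}}^{b-1}H|_{\sigma_{0}=0}$. Then $H$ has a selection whose weight is at least $\gamma b$ times that of $S$, and whose terms have the form $\sigma_{0}^{i}e^{a\sigma_{0}}\tau$ with $\tau\in S$.
\end{lem}

\begin{proof}
For $\tau\in S$, write the coefficient of $\tau$ in $H$ as $h(\sigma_{0})=\sum_{l}Q_{l}(\sigma_{0})e^{a_{l}\sigma_{0}}$, with distinct $a_{l}$ and nonzero polynomials $Q_{l}$ of degrees $s_{l}-1$. This function has a zero of order exactly $b-1$ at the origin. It also solves a homogeneous linear differential equation with constant coefficients of order $\sum_{l}s_{l}$. Since $h\neq0$, it follows that $\sum_{l}s_{l}\geq b$.

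Select the terms $\sigma_{0}^{s_{l}-1}e^{a_{l}\sigma_{0}}\tau$. By \eqref{eq:gamma}, their total weight is at least $\gamma b$ times that of $\tau$. Terms obtained from different $\tau\in S$ have different frequencies, so the weights add up.
\end{proof}

\begin{prop}\label{prop:weight}
Let $m\geq2$ and $r\geq1$. If $Z$ is a finite subset of $\RR^{n+m}$ with $|Z|\,\lambda^{r}<\lambda(\gamma m)^{K}$, then there is a polynomial $g=B(\eta,\varphi)$ that has the same $r$-jets as $g_{*}$ at the windows of $Z$, and for which $J\neq0$ on $Z$.
\end{prop}

\begin{proof}
Assume that there is no such $g$.

\emph{Step 1: A dual obstruction.}
Let $\mathcal{M}$ be the finite-dimensional space of functionals spanned by the evaluations of derivatives of order at most $r$ at the windows of $Z$. Consider the affine space $\mathcal{A}$ of all $(\eta,\varphi)$ with $\mu(B(\eta,\varphi))=\mu(g_{*})$ for all $\mu\in\mathcal{M}$.

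If $\mathcal{A}$ is empty, there is a $\mu\in\mathcal{M}$ with $\mu\circ B=0$ and $\mu(g_{*})\neq0$.

Otherwise, the zero sets of the finitely many affine functions $J(z)$, $z\in Z$, cover $\mathcal{A}$. So one of these functions vanishes identically on $\mathcal{A}$. Let $q$ be the window of the corresponding point. Because $r\geq1$, the first and last terms of \eqref{eq:J} are constant on $\mathcal{A}$, and hence so is $(\partial_{p_{0}}\eta_{m-1})(q_{0},\ldots,q_{K-1})$. This linear functional therefore vanishes on the common kernel of the functionals $\mu\circ B$, so it equals one of them.

In both cases we have found $\mu\in\mathcal{M}$ with
\begin{equation}
\mu(B(\eta,\varphi))=c\,(\partial_{p_{0}}\eta_{m-1})(q_{0},\ldots,q_{K-1})\qquad\text{for all }\eta,\varphi\,,\label{eq:dual}
\end{equation}
where either $c=1$, or $c=0$ and $\mu(g_{*})\neq0$. This identity involves only finitely many jets, so it extends to smooth $\eta$ and $\varphi$.

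\emph{Step 2: A recursion.}
For $k=0,\ldots,K$ put
\[
H_{k}(\sigma_{0},\ldots,\sigma_{k})=\mu\bigl(e^{\sigma_{0}p_{0}+\cdots+\sigma_{k}p_{k}}\bigr)\,.
\]
The frequencies of $H_{K}$ are windows of $Z$, and its terms have degree at most $r$. So each selection of $H_{K}$ has weight at most $|Z|\lambda^{r}$.

Taking $\eta=0$ and $\varphi=e^{\sigma_{0}p_{0}}$ in \eqref{eq:dual} gives $H_{0}=0$. Next take $\varphi=0$, let $\eta_{j}=e^{\sigma_{1}p_{0}+\cdots+\sigma_{k}p_{k-1}}$ for one index $j$, and let the other components of $\eta$ vanish. For $k=1,\ldots,K$ this gives
\begin{equation}
\begin{aligned}
\partial_{\sigma_{0}}^{j}H_{k}|_{\sigma_{0}=0}&=0\,,\qquad j<m-1\,,\\
\partial_{\sigma_{0}}^{m-1}H_{k}|_{\sigma_{0}=0}&=H_{k-1}(\sigma_{1},\ldots,\sigma_{k})+c\,\sigma_{1}e^{q_{0}\sigma_{1}+\cdots+q_{k-1}\sigma_{k}}\,.
\end{aligned}\label{eq:rec}
\end{equation}
We show that $H_{K}$ has a selection of weight at least $\lambda(\gamma m)^{K}$, which contradicts the assumption on $|Z|$.

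\emph{Step 3: The case $c=1$.}
We claim that for $k\geq1$, $H_{k}$ has a selection of weight at least $\lambda(\gamma m)^{k}$ in which every term contains a positive power of the last variable $\sigma_{k}$. For $k=1$, the last right-hand side in \eqref{eq:rec} is a single term of degree one, and Lemma \ref{lem:selection} with $b=m$ proves the claim. For $k\geq2$, the additional term in \eqref{eq:rec} contains no positive power of $\sigma_{k}$. So it cannot cancel a selected term of $H_{k-1}(\sigma_{1},\ldots,\sigma_{k})$, and the lemma applies again.

\emph{Step 4: The case $c=0$.}
Now $\partial_{\sigma_{0}}^{j}H_{1}|_{\sigma_{0}=0}=0$ for all $j\leq m-1$. Consider
\[
h(\sigma_{1})=\partial_{\sigma_{0}}^{m}H_{1}|_{\sigma_{0}=0}=\mu(p_{0}^{m}e^{\sigma_{1}p_{1}})\,.
\]
Since $\mu$ annihilates all functions of $p_{0}$, we have $h(0)=0$ and $h'(0)=\mu(p_{0}^{m}p_{1})=\mu(g_{*})\neq0$. Thus $h$ has a term of positive degree or two different frequencies. In either case it has a selection of weight at least $\min\{\lambda,2\}=\lambda$. Apply Lemma \ref{lem:selection} to $H_{1}$ with $b=m+1$, and then to $H_{2},\ldots,H_{K}$ with $b=m$. This gives the required selection.
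\end{proof}

\subsection{Main Result}

Fix $n$ and $m$. Let $N(r)$ be the least number such that every system \eqref{eq:sys} that is regular on $\Omega$, and is not forward-flat around an equilibrium in $\Omega$, has a certificate of order $r$ with at most $N(r)$ points. No restriction is placed on the position of the points.

\begin{thm}\label{thm:points}
For $n>m\geq2$ and $1\leq r<R$,
\begin{equation}
\left(\frac{mK}{K+r-1}\right)^{K}\leq N(r)\leq\min\left\{4m^{K},\,2\lceil R/r\rceil^{K}\right\}.\label{eq:tradeoff}
\end{equation}
In particular,
\[
m^{n-m}\leq N(1)\leq4m^{n-m}\,.
\]
The lower bound holds for the system $\Sigma_{*}$: on any set with fewer points, its $r$-jets are those of a polynomial system that is forward-flat on an open and dense set containing these points.
\end{thm}

\begin{proof}
\emph{Step 1: The lower bound.}
Put $\nu=1+(r-1)/K$, $\nu_{0}=\lfloor\nu\rfloor$ and $\lambda=1+1/\nu_{0}$. Bernoulli's inequality gives $\lambda^{s-\nu_{0}}\geq s/\nu_{0}$ for all integers $s$. It also gives $\lambda^{\nu-\nu_{0}}\leq\nu/\nu_{0}$, because $0\leq\nu-\nu_{0}<1$. Hence \eqref{eq:gamma} holds with $\gamma=\lambda^{\nu-1}/\nu$, and
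\[
\lambda(\gamma m)^{K}=\lambda^{r}(m/\nu)^{K}\,.
\]
If $|Z|<(m/\nu)^{K}$, Propositions \ref{prop:weight} and \ref{prop:family} provide a system $\Sigma_{g}$ with the same $r$-jets on $Z$ that is forward-flat on $\{J\neq0\}\supset Z$. This set is open and dense. It also contains equilibria: there is an equilibrium with window $0$ for every value of $u_{1}$, and at most one of these values gives $J=0$.

\emph{Step 2: The bound $4m^{K}$.}
Apply Proposition \ref{prop:tree} with $\nu_{k}=1$ and $\beta_{k}=\rho_{k}+1$, which gives a certificate of order one. By \eqref{eq:budget}, $\sum_{k\leq\kappa}(\beta_{k}-m)\leq1$. Let $\Pi=\beta_{1}\cdots\beta_{\kappa}$, and let $l$ be the number of indices with $\beta_{k}=1$. Then
\[
|Z|\leq\Pi\sum_{j=0}^{\kappa}\frac{1}{\beta_{1}\cdots\beta_{j}}\leq(l+2)\,\Pi\,,
\]
since the index $j=0$ and those with $\beta_{j}=1$ contribute at most $l+1$, and the others at most $\frac{1}{2}+\frac{1}{4}+\cdots$.

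Bernoulli's inequality gives $\beta_{k}\leq m(1+1/m)^{\beta_{k}-m}$. For $\beta_{k}=1$, the right-hand side is at least $4/3$: it is $4/3$ for $m=2$, $27/16$ for $m=3$, and exceeds $m/e$ for $m\geq4$. Therefore $\Pi\leq(3/4)^{l}(1+1/m)\,m^{K}$. With $(l+2)(3/4)^{l}\leq9/4$ we obtain $|Z|\leq\frac{27}{8}m^{K}$.

\emph{Step 3: The bound $2\lceil R/r\rceil^{K}$.}
Put $\beta=\lceil R/r\rceil\geq2$, and apply Proposition \ref{prop:tree} with $\beta_{k}=\beta$ and $\nu_{k}=1+\lfloor\rho_{k}/\beta\rfloor$. By \eqref{eq:budget}, the order is at most $1+\lfloor(R-1)/\beta\rfloor=\lceil R/\beta\rceil\leq r$. The number of points is at most $1+\beta+\cdots+\beta^{K}\leq2\beta^{K}$.
\end{proof}

\begin{cor}\label{cor:log}
Let $m\geq2$. A certificate for $\Sigma_{*}$ with $N$ points and order $r\geq1$ satisfies $r\geq R-1-m\ln N$.
\end{cor}

\begin{proof}
If $s=R-1-r\geq0$, the lower bound in \eqref{eq:tradeoff} equals $(1-s/(mK))^{-K}\geq e^{s/m}$.
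\end{proof}

Thus a test that uses polynomially many points, wherever it places them, can save only $O(m\log n)$ of the $(m-1)(n-m)+2$ orders.

\section{Further Properties}\label{sec:further}

Static feedback linearizability is the special case in which all $\rho_{k}$ vanish. For comparison, we record what the classical test needs in the present terms. Following Theorem \ref{thm:known}, we call a system linearizable on $\Omega$ if it is forward-flat on $\Omega$ with $\rho_{k}=0$ for all $k$.

\begin{prop}\label{prop:static}
Let a system \eqref{eq:sys} be regular on $\Omega$ and not static feedback linearizable around an equilibrium in $\Omega$. Then its $2$-jets along a generic trajectory with $K+1$ points are not those of a system that is linearizable on an open set containing the points. The same holds for its $1$-jets on a suitable set of at most $2K$ points.
\end{prop}

\begin{proof}
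If all $\rho_{k}$ vanish, the system is not forward-flat, and Proposition \ref{prop:tree} with $\beta_{k}=\nu_{k}=1$ gives both claims. Otherwise let $k$ be the first index with $\rho_{k}>0$. As in Lemma \ref{lem:dims}, we have $m=\bar{d}_{1}<\cdots<\bar{d}_{k}<n$, so $k\leq K$.

By \eqref{eq:G} and $\rho_{1}=\cdots=\rho_{k-1}=0$, the subspace $G_{k}(z_{k})$ is the reachable subspace of the linearization along any trajectory $z_{1},\ldots,z_{k}$. For a linearizable system, this reachable subspace depends only on the final state. For $f$, however, \eqref{eq:stab} and $\rho_{k}>0$ show that $G_{k}$ has a nonzero derivative along the fibre on an open and dense set.

By submersivity, a variation of $z_{k}$ along its fibre lifts to a variation of the trajectory. The derivative of the reachable subspace along this variation is determined by the $2$-jets at $z_{1},\ldots,z_{k}$, which proves the first claim. Two trajectories of the variation with different reachable subspaces prove the second.
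\end{proof}

\begin{rem}
The lower bounds have counterparts for backward-flatness. By \cite[Corollary 9]{SKS26}, a system is backward-flat if and only if its time reversal is forward-flat. With the input $\xi=(p_{0},w_{0},\ldots,w_{m-2})$, the reversal of \eqref{eq:family} is polynomial, and $g$ again enters additively in a single equation. So the reversal of $\Sigma_{*}$ is not backward-flat, while the reversals of the systems in Theorems \ref{thm:order} and \ref{thm:points} share the corresponding jets with it and are backward-flat around their equilibria with $J\neq0$.
\end{rem}

\section{Example}\label{sec:example}

For $n=4$ and $m=2$ we have $K=2$ and $R=4$. Consider the two systems
\begin{equation}
\begin{aligned}
p_{0}^{+}&=p_{1}\,,\qquad p_{1}^{+}=p_{2}\,,\qquad w_{1}^{+}=u_{1}\,,\\
w_{0}^{+}&=w_{1}-p_{0}u_{1}+p_{0}+p_{0}^{2}p_{1}-c\,p_{0}p_{1}^{2}p_{2}\,,\qquad c\in\{0,1\}\,,
\end{aligned}\label{eq:ex}
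\end{equation}
with the input $(p_{2},u_{1})$. They have the same $3$-jet at the origin.

\subsection{The Non-flat System}

For $c=0$, the system \eqref{eq:ex} is $\Sigma_{*}$. The two tests give
\[
E_{1}=E_{2}=\spn\{\partial_{p_{1}},\partial_{p_{2}},\partial_{u_{1}}\}\,,\qquad P_{2}=P_{3}=\spn\{\dd p_{0},\dd w_{0},\dd w_{1}\}\,,
\]
so it is not forward-flat. The matrices $M$ have the ranks $\rho_{1}=1$ and $\rho_{2}=2$.

\subsection{The Forward-flat System}

For $c=1$, the system \eqref{eq:ex} results from \eqref{eq:telescope} for the zero trajectory, with $\eta=(0,-p_{0}^{2}p_{1})$ and $\varphi=p_{0}$. The functions $y_{0}=w_{0}$ and $y_{1}=w_{1}+p_{0}^{2}p_{1}$ satisfy $y_{0}^{+}=y_{1}+p_{0}(1-y_{1}^{+})$. Hence
\[
p_{0}=\frac{y_{0}^{+}-y_{1}}{1-y_{1}^{+}}\,,
\]
and $y$ is a flat output around the origin. The dual test gives
\[
P_{2}=\spn\{\dd p_{0},\dd y_{0},\dd y_{1}\}\,,\qquad P_{3}=\spn\{\dd y_{0},\dd y_{1}\}\,,\qquad P_{4}=0\,.
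\]

\subsection{Comparison}

The change of coordinates from $w$ to $y$ absorbs the obstruction $p_{0}^{2}p_{1}$. It leaves behind the shifted obstruction $p_{1}^{2}p_{2}$, multiplied by $p_{0}$. In general, each further state in the shift register allows this to be repeated once more, and raises the order of the remainder by $m-1$. For arbitrary $n>m$, the forward-flat system obtained at the origin is \eqref{eq:family} with
\[
g=p_{0}+p_{0}^{m}p_{1}-(p_{0}\cdots p_{K-2})^{m-1}p_{K-1}^{m}p_{K}\,.
\]
It differs from $\Sigma_{*}$ by a single monomial of degree $R$.

\section{Conclusion}

For regular systems with $m$ independent inputs and $n>m$ states, refuting forward-flatness along generic trajectories takes derivatives of order exactly $(m-1)(n-m)+2$ in the worst case. The accumulation of derivatives in the two dual tests can therefore not be removed by any reformulation along such trajectories. For $m\geq2$, a test based on linearizations alone needs $m^{n-m}$ evaluation points in the worst case, and this is optimal up to a factor of four. Neither effect occurs for static feedback linearizability. For intermediate orders the two bounds in \eqref{eq:tradeoff} do not match in general, and the exact value of $N(r)$ remains open.

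\begin{thebibliography}{99}

\bibitem{AF93}
N.~Alon and Z.~F{\"u}redi.
Covering the cube by affine hyperplanes.
\emph{European Journal of Combinatorics}, 14(2):79--83, 1993.

\bibitem{FLMR95}
M.~Fliess, J.~L{\'e}vine, P.~Martin, and P.~Rouchon.
Flatness and defect of non-linear systems: introductory theory and examples.
\emph{International Journal of Control}, 61(6):1327--1361, 1995.

\bibitem{Gri86}
J.W.~Grizzle.
Feedback linearization of discrete-time systems.
In \emph{Analysis and Optimization of Systems}, volume~83 of Lecture Notes in Control and Information Sciences, pages 273--281. Springer, 1986.

\bibitem{KK13}
A.~Kaldm{\"a}e and {\"U}.~Kotta.
On flatness of discrete-time nonlinear systems.
\emph{IFAC Proceedings Volumes}, 46(23):588--593, 2013.

\bibitem{KDGS22}
B.~Kolar, J.~Diwold, C.~Gst{\"o}ttner, and M.~Sch{\"o}berl.
Discrete-time flatness and linearization along trajectories.
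arXiv:2210.09247, 2022.

\bibitem{KDS23}
B.~Kolar, J.~Diwold, and M.~Sch{\"o}berl.
Necessary and sufficient conditions for difference flatness.
\emph{IEEE Transactions on Automatic Control}, 68(3):1715--1721, 2023.
Numbering as in arXiv:1909.02868.

\bibitem{KSD21}
B.~Kolar, M.~Sch{\"o}berl, and J.~Diwold.
Differential-geometric decomposition of flat nonlinear discrete-time systems.
\emph{Automatica}, 132:109828, 2021.

\bibitem{KSS25}
B.~Kolar, J.~Schrotshamer, and M.~Sch{\"o}berl.
A dual geometric test for forward-flatness.
\emph{Automatica}, 179:112425, 2025.
Numbering as in arXiv:2404.02816.

\bibitem{KSS26}
B.~Kolar, J.~Schrotshamer, and M.~Sch{\"o}berl.
A geometric characterization of backward-flat nonlinear discrete-time systems.
arXiv:2612.13286, 2026.

\bibitem{SKS24}
J.~Schrotshamer, B.~Kolar, and M.~Sch{\"o}berl.
Duality of geometric tests for forward-flatness.
arXiv:2408.11143, 2024.

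\bibitem{SKS26}
J.~Schrotshamer, B.~Kolar, and M.~Sch{\"o}berl.
Testing backward-flatness of nonlinear discrete-time systems.
arXiv:2602.08385, 2026.

\end{thebibliography}

\end{document}
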